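# A connected location model on general graphs: tree covers and the limits of polynomial solvability

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a graph, and regard each connected set of nodes as a potential facility. We seek a facility minimizing the sum of a submodular set-up cost and a nondecreasing submodular cost of the demand regions that it misses. Both costs are given by value oracles. Tamir showed that submodular subtree location is polynomially solvable when $G$ is a tree. We prove that on every network the problem reduces to a list of tree problems whose length is quasi-polynomial in the size of the network and in the number of oracle calls that any algorithm needs. For graph classes closed under induced minors we obtain exact dichotomies. Without demand regions, the problem is strongly polynomial if, for some $k$, the class contains no bouquet and no chain of $k$ four-cycles (with certain extra edges allowed). Otherwise it requires exponentially many oracle calls. A second dichotomy treats arbitrary connected demand regions.

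## Introduction

In an extensive facility location problem the server is a connected part of a network, and each customer travels to its closest point. Tamir [16] studied this model on trees. He showed that the usual set-up, connection, median and center costs are submodular on intersecting subtrees. The subtrees through a fixed node form a lattice, so any sum of these costs can be minimized in strongly polynomial time by the methods of [7]. Later work on trees added objectives [11] and gave faster algorithms for special cases [14].

On a general graph the lattice is lost, because two connected sets may have a disconnected intersection. Minimizing a submodular function under a connectivity constraint is then hard in general [5, 17]. The known tractable constraints for submodular minimization, such as parity families, prime-power congruences and complements of hierarchical lattices [6, 10, 9], do not identify the graphs on which connectivity is tractable. For additive costs, Bodlaender et al. [3] classified the node-weighted Steiner tree problem on classes with one forbidden induced subgraph.

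This paper asks on which networks submodularity alone guarantees efficient solvability. The answer is in terms of *tree covers*: lists of trees such that every facility is a subtree of one of them. Our results are as follows.

(1) Suppose that a network has no $k$ independent two-way choices, called forks. Then it has a tree cover of size $(\rho m)^{O(k^3)}$, which can be constructed within the same time bound. Here $m$ counts nodes and demand regions, and $\rho$ bounds the number of induced paths from one node (Theorem 2.5).

(2) On every network the number of minimal Steiner sets gives an oracle lower bound. Consequently, the reduction to trees is optimal up to a quasi-polynomial on every network (Theorem 3.1 and Corollary 3.3).

(3) On a class closed under induced minors, a submodular function can be minimized over connected sets in polynomial time exactly when the class excludes large bouquets and large chains. All other such classes require exponentially many oracle calls (Theorem 3.5).

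(4) With arbitrary connected demand regions, such a class is tractable exactly when it excludes large chains, large friendship minors and large $K_{2,k}$ minors (Theorem 3.6).

The tractable classes in (3) include block graphs, cographs, graphs of bounded independence number and graphs of bounded cyclomatic number. The intractable ones include cactus graphs and interval graphs. In both dichotomies, every tractable class is solved by polynomially many tree problems.

Result (1) is in the spirit of the bounds on maximal independent sets in graphs without a large induced matching [1, 2], and of their extension to clutters of bounded rank [18]. Those results list the relevant solutions. Here even a tree can have exponentially many facilities, so the facilities must be covered rather than listed. The closest covering result known to us is due to Hajiaghayi and Mittal [8], who cover the connected sets of any graph by subexponentially many sparse subgraphs. Those subgraphs are not trees. Our lower bound uses the hidden-set method of [5, 15]. We count induced paths with the Sauer–Shelah lemma, which was applied to minimal separators in [4].

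## 1. The location model on a general graph

Let $G=(V,E)$ be a simple graph with $n\ge 2$ nodes. A *facility* is a nonempty set $S\subseteq V$ such that $G[S]$ is connected. Let $\mathscr B$ be an indexed family of nonempty subsets of $V$, called *regions*. The pair $(G,\mathscr B)$ is a *network*, and $m=n+|\mathscr B|$. Write $\mathscr B^-(S)$ for the set of regions disjoint from $S$.

The set-up cost $L$ is a real function on facilities such that

$$L(S_1\cup S_2)+L(S_1\cap S_2)\le L(S_1)+L(S_2) \tag{1.1}$$

whenever $S_1$, $S_2$ and $S_1\cap S_2$ are facilities. On a tree this is the submodularity condition of [16]. The service cost $h$ is a nondecreasing submodular function on the subsets of $\mathscr B$. Both are given by value oracles, and an arithmetic operation counts as one step. The problem is

$$\min\{f(S)\mid S\text{ a facility}\},\qquad f(S)=L(S)+h(\mathscr B^-(S)). \tag{1.2}$$

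The transportation costs of [16] have this form on any connected graph with positive edge lengths. Let a customer occupy a node set $S^i$ and pay $\bar u_i(d(S,S^i))$. Let $0=d_0<\dots<d_q$ be the distances of the nodes from $S^i$. For $j=1,\dots,q$, introduce the region $\{v\mid d(v,S^i)<d_j\}$. It is missed exactly when $d(S,S^i)\ge d_j$, and it is connected if $S^i$ is.

For nondecreasing $\bar u_i$, the median objective is a constant plus the sum of the weights $\bar u_i(d_j)-\bar u_i(d_{j-1})$ of the missed regions. The center objective is the maximum of a constant and the weights $\bar u_i(d_j)$ of the missed regions. Both are admissible choices of $h$. In the median case monotonicity is not needed: a negative weight for missing a region amounts to a positive charge for meeting it, which is submodular and can be included in $L$.

Fix a root $r\in V$. A *target* is a node other than $r$, or a region. The *access set* $A(t)$ of a node $t$ is its set of neighbours. The access set of a region is the region itself.

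A *service tree* is a tree rooted at $r$ whose other vertices are targets, and in which the parent of each target $t$ is a node of $A(t)$. In particular, regions can only be leaves. For a facility $S$ containing $r$, let $S^+$ consist of the nodes of $S$ and the regions meeting $S$. A service tree *carries* $S$ if $S^+$ is the vertex set of one of its subtrees.

A *tree cover at $r$* is a list of service trees such that each facility containing $r$ is carried by one of them. Let $\tau$ be the sum, over all $r$, of the minimum size of a tree cover at $r$.

**Proposition 1.1.** *Given a tree cover at every root, (1.2) can be solved in strongly polynomial time per tree.*

**Proof.** The subtrees of a service tree that contain $r$ form a lattice family. Write the vertex set of such a subtree as $S\cup\mathscr D$, with $S\subseteq V$ and $\mathscr D\subseteq\mathscr B$. Then $S$ is a facility meeting every region of $\mathscr D$.

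The function $L(S)+h(\mathscr B\setminus\mathscr D)$ is submodular on this lattice, so it can be minimized in strongly polynomial time [7, Chapter 10]. Its value is at least $f(S)$, with equality when $S\cup\mathscr D=S^+$. Hence the best minimizer over all the trees solves (1.2). □

An *approach* to a target $t$ is a path in $G$ from $r$ whose last node is its only node in $A(t)$. A *fork* at $t$ is a pair of approaches to $t$ with different last nodes.

Forks at $t_1,\dots,t_q$ are *independent* if both of the following hold:

- the $t_i$ are all regions, or are pairwise nonadjacent nodes;
- for $i\ne j$, neither path of the $i$th fork meets $A(t_j)$.

Let $\varphi$ be the largest number of independent forks with a common root. Let $\rho$ be the largest number of induced paths starting at one node, counting the trivial path.

## 2. Tree covers

Throughout this section the root $r$ is fixed, and $k\ge1$ is such that there are no $k$ independent forks rooted at $r$. We fix a facility $S$ containing $r$, and show that a tree carrying $S$ can be recovered from $O(k^3)$ induced paths and targets. The following observation is used three times.

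**Lemma 2.1.** *Let $t_1,\dots,t_q$ be regions, or pairwise nonadjacent node targets. Suppose that each $t_i$ has a fork whose two paths together meet $A(t_j)$ for at most one $j\ne i$. Then $q<3k$.*

**Proof.** Join $i$ to $j$ if the $i$th fork meets $A(t_j)$. Every induced subgraph of the resulting graph has at most as many edges as vertices, so the graph is 3-colourable. Each colour class gives independent forks, and therefore has fewer than $k$ members. □

### 2.1. Forks inside the facility

Let $T$ be a breadth-first search tree of $G[S]$ rooted at $r$. For $u\in S$, let $P_u$ be the path of $T$ from $r$ to $u$. It is an induced path of $G$. Let $D(u)$ be the set of descendants of $u$, including $u$.

Let $\mathscr K$ be either $S\setminus\{r\}$ or the family of regions meeting $S$. For $t\in\mathscr K$ define

$$Y(t)=\{u\in S\mid P_u\text{ is an approach to }t\},\qquad U(t)=\bigcup_{u\in Y(t)}D(u).$$

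Both sets are nonempty, and $P_u$ meets $A(t)$ exactly when $u\in U(t)$.

A set $Z\subseteq S$ *dominates* $t$ if it meets $U(t)$. In particular, $Z$ dominates every node target adjacent to one of its members. For $\mathscr H\subseteq\mathscr K$, let $\delta(\mathscr H)$ be the least size of a set dominating all members of $\mathscr H$. The function $\delta$ is monotone and subadditive, and equals 1 on singletons.

**Lemma 2.2.** *Let $W\subseteq S$ be closed under taking descendants, and let $\mathscr H\subseteq\mathscr K$. Suppose that for each $t\in\mathscr H$ the set $Y(t)$ has exactly one member $y(t)$ outside $W$, and at least one member in $W$. Then $\delta(\mathscr H)<27k^2$.*

**Proof.** Suppose that $\delta(\mathscr H)\ge27k^2$. Order $\mathscr H$ by the position of $y(t)$ in a depth-first preorder of $T$. Split it into $3k$ consecutive blocks, closing each of the first $3k-1$ blocks as soon as its $\delta$-value reaches $9k$. By subadditivity this is possible, and the last block also has $\delta$-value at least $9k$.

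Let $I(t)$ be the union of the sets $D(u)$ with $u\in Y(t)\cap W$. Then $\emptyset\ne I(t)\subseteq W$ and $U(t)=I(t)\cup D(y(t))$.

Initially let $Z$ consist of the nodes $y(t)$ of the first targets of the blocks, and let $J_0=\emptyset$. Call a target a *candidate* if its block is unused and it is not dominated by $Z$. For $i=1,\dots,3k$, do the following.

1. Choose a candidate $t_i$ minimizing $|I(t_i)\setminus J_{i-1}|$, and mark its block as used.
2. Choose $z_i\in (Y(t_i)\cap W)\setminus J_{i-1}$.
3. Put $J_i=J_{i-1}\cup I(t_i)$. Add $z_i$ to $Z$, and also add $t_i$ if it is a node.

Candidates exist because $|Z|<9k$ at the start of each round.

We check that $z_i$ exists. This is clear for $i=1$. For $i>1$, the target $t_i$ was a candidate in the preceding round, so

$$|I(t_i)\setminus J_{i-2}|\ge |I(t_{i-1})\setminus J_{i-2}|.$$

The set on the right contains $z_{i-1}$, while the set on the left does not. Hence $I(t_i)\not\subseteq J_{i-1}$. As $J_{i-1}$ is closed under descendants, some member of $Y(t_i)\cap W$ lies outside it.

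Write $y_i=y(t_i)$. These nodes are pairwise incomparable in $T$. Indeed, suppose that $y_i$ and $y_l$ are comparable, with $t_i$ in the earlier block. Then $y_l\in D(y_i)$. Since $D(y_i)$ is an interval of the preorder, it contains $y(t)$ for the first target $t$ of the block of $t_l$. Thus $t_i$ was dominated from the start, a contradiction.

Now consider the forks $(P_{y_i},P_{z_i})$ at the targets $t_i$, and let $l\ne i$.

- We have $y_i\notin U(t_l)$, because $y_i\notin W$ and $y_i\notin D(y_l)$.
- We have $z_i\notin I(t_l)$. For $l<i$ this follows from $z_i\notin J_{i-1}$. For $l>i$ it holds because $t_l$ was a candidate.
- The node $z_i$ lies in at most one of the disjoint sets $D(y_l)$.

If the $t_i$ are nodes, step 3 makes them pairwise nonadjacent. These $3k$ forks contradict Lemma 2.1. □

**Lemma 2.3.** *There is a set of at most $27k^3$ nodes of $S$ dominating every $t\in\mathscr K$ that has a fork contained in $G[S]$.*

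**Proof.** We first dominate all targets with $|Y(t)|\ge2$.

Start with $Z=W_0=\emptyset$. In round $j$, call $t$ *eligible* if it is not dominated by $Z$ and $|Y(t)\setminus W_{j-1}|\ge2$. Stop if no target is eligible. Otherwise choose an eligible $t_j$ minimizing $|U(t_j)\setminus W_{j-1}|$, and distinct nodes $a_j,b_j\in Y(t_j)\setminus W_{j-1}$. Put $W_j=W_{j-1}\cup U(t_j)$. Add $a_j,b_j$ to $Z$, and also add $t_j$ if it is a node.

For $i<j$ we have $a_j,b_j\notin U(t_i)$ and $a_i,b_i\notin U(t_j)$. Moreover, node targets $t_i,t_j$ are nonadjacent. So the forks $(P_{a_j},P_{b_j})$ are independent, and at most $k-1$ rounds are completed.

Let $t$ be a target with $|Y(t)|\ge2$ that is not dominated by the final $Z$. It is eligible in some completed round $j$ but not in round $j+1$. Hence $|Y(t)\setminus W_j|\le1$.

If $Y(t)\subseteq W_j$, then $U(t)\setminus W_{j-1}$ is a subset of $U(t_j)\setminus W_{j-1}$ that omits $a_j$. This contradicts the choice of $t_j$. Thus $t$ satisfies the hypothesis of Lemma 2.2 with $W=W_j$. Applying that lemma for each $j$, we dominate all targets with $|Y(t)|\ge2$ by at most $(k-1)(3+27k^2)$ nodes.

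It remains to treat the targets that have a fork in $G[S]$ although $Y(t)$ is a single node $y(t)$. For such a target, $A(t)\cap S\subseteq D(y(t))$. If $t$ is a node, then also $t\in D(y(t))$, since its parent is in $A(t)$.

Among these nodes $y(t)$, let $y_1,\dots,y_q$ be those having no other such node as a descendant. They dominate all the remaining targets. Choose remaining targets $t_i$ with $y(t_i)=y_i$. The sets $D(y_i)$ are disjoint, so node targets among the $t_i$ are pairwise nonadjacent.

One path $Q$ of a fork at $t_i$ in $G[S]$ ends in $D(y_i)\setminus\{y_i\}$. Also $y_i\ne r$, since a target with $r$ in its access set has no fork. Let $z$ be the last node of $Q$ outside $D(y_i)$, and replace the part of $Q$ up to $z$ by $P_z$.

The path $P_z$ avoids $D(y_i)$ and meets at most one other set $D(y_l)$. The rest of the new path lies in $D(y_i)$. So the new path is an approach to $t_i$, and together with $P_{y_i}$ it forms a fork meeting $A(t_l)$ for at most one $l\ne i$. Lemma 2.1 gives $q<3k$.

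Finally, $(k-1)(3+27k^2)+3k\le27k^3$. □

Apply Lemma 2.3 to both choices of $\mathscr K$. Let $C$ consist of $r$ and the nodes of the paths $P_z$, where $z$ ranges over the two dominating sets. Thus $C\subseteq S$ is connected, and it is described by at most $54k^3$ induced paths.

Call a target $t$ *near* if $A(t)$ meets $C$, and *far* otherwise. For a far target $t\in S^+$, all approaches to $t$ in $G[S]$ end at the same node, which we call $p(t)$. Therefore:

$$\text{a path from } r \text{ in } G[S] \text{ that meets } A(t) \text{ meets it first at } p(t). \tag{2.1}$$

If $t$ is a far node of $S$, then $p(t)$ is its parent in $T$, because $P_t$ is induced.

Let $T_C$ be a service tree consisting of a spanning tree of $G[C]$, with every other near target attached to a node of $C$. We choose it by a fixed rule that depends only on the network, $r$ and $C$.

Define $T'$ on $S^+$ by giving each near target its parent in $T_C$, and each far target $t$ the parent $p(t)$. Starting from a far node, these parents follow $T$ until a near node is reached. From there they lead to $r$ within $C$. Hence $T'$ is a service tree. Its root paths $P'_u$ satisfy

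$$V(P'_u)\setminus C\subseteq V(P_u)\qquad(u\in S). \tag{2.2}$$

### 2.2. Paths that leave the facility

A far target may still have other approaches through nodes outside $S$. We show that a few targets suffice to recognize the relevant ones.

Let $\mathscr Q$ be the set of paths of $G$ that consist of some $P'_u$, with $u\in S$, followed by zero or more nodes outside $S$. For a far target $t\in S^+$, let $\operatorname{Rej}(t)$ be the set of paths in $\mathscr Q$ that meet $A(t)$, and do so first at a node other than $p(t)$. For a set $X$ of such targets, put $\operatorname{Rej}(X)=\bigcup_{x\in X}\operatorname{Rej}(x)$.

**Lemma 2.4.** *Let $\mathscr K'$ be either the set of far nodes of $S$ or the set of far regions meeting $S$. There is $X\subseteq\mathscr K'$ with $|X|<3k$ such that each $t\in\mathscr K'$ satisfies at least one of the following:*

(i) *$p(t)$ lies on $P'_{p(x)}$ for some $x\in X$;*

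(ii) *$\operatorname{Rej}(t)\subseteq\operatorname{Rej}(X)$.*

**Proof.** In this proof ancestry refers to $T'$. Call $X\subseteq\mathscr K'$ *good* if:

(a) the nodes $p(x)$, $x\in X$, are distinct and pairwise incomparable;

(b) every $t\in\mathscr K'$ for which $p(t)$ is a proper descendant of some $p(x)$, $x\in X$, satisfies (ii).

The empty set is good. Choose a good $X$ with $|\operatorname{Rej}(X)|$ maximum and, subject to this, with $|X|$ minimum.

Suppose that some $t$ violates both (i) and (ii), and choose one with $p(t)$ deepest. The failure of (i) shows that $p(t)$ is neither equal to nor an ancestor of any $p(x)$. By (b), it is not a proper descendant of any $p(x)$.

If $p(t')$ is a proper descendant of $p(t)$, then $t'$ also violates (i), so it satisfies (ii) by the choice of $t$. Thus $X\cup\{t\}$ is good and has a larger set $\operatorname{Rej}$, a contradiction.

It remains to bound $|X|$. If deleting a member of $X$ left $\operatorname{Rej}(X)$ unchanged, the smaller set would be good. Hence each $x\in X$ has a path in $\operatorname{Rej}(x)\setminus\operatorname{Rej}(X\setminus\{x\})$. Truncate this path at its first node in $A(x)$, and call the result $Q_x$. By (2.1), the pair $(P'_{p(x)},Q_x)$ is a fork at $x$.

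Let $x'\in X\setminus\{x\}$. By (a), the path $P'_{p(x)}$ does not contain $p(x')$, so by (2.1) it avoids $A(x')$. If $x$ is a node, the same argument applies to $P'_x$, so $x$ and $x'$ are nonadjacent.

If $Q_x$ meets $A(x')$, then by its choice it contains $p(x')$. The nodes of $S$ on $Q_x$ form a root path of $T'$, so by (a) this happens for at most one $x'$. Lemma 2.1 gives $|X|<3k$. □

### 2.3. Constructing the cover

**Theorem 2.5.** *Suppose that there are no $k$ independent forks rooted at $r$. Then a tree cover at $r$ of size $(\rho m)^{O(k^3)}$ can be constructed in time $(\rho m)^{O(k^3)}$.*

**Proof.** We describe a procedure that has no knowledge of $S$. Its input consists of:

- at most $54k^3$ induced paths from $r$, whose nodes together with $r$ form a set $C$;
- at most $6k$ pairs $(x,H_x)$, where $x$ is a target and $H_x$ is an induced path from $r$.

The procedure starts with $T_C$. As long as possible, it attaches a target $t$ not yet in the tree to a node $u$ already in the tree. It may do so only if the tree path $Q$ from $r$ to $u$ satisfies these rules.

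1. $Q$ is an approach to $t$.
2. For each listed $x$, the path $Q$ either avoids $A(x)$ or meets it first at the last node of $H_x$.
3. For each listed $x$ such that $H_x$ meets $A(t)$, the first node of $H_x$ in $A(t)$ is $u$.

The procedure takes polynomial time and returns a service tree. The induced paths from $r$ can be listed by depth-first search, since their initial segments are induced. There are $(\rho m)^{O(k^3)}$ inputs, and we run the procedure on all of them.

Given a facility $S$ containing $r$, take $C$ from Section 2.1. List the members $x$ of the two sets supplied by Lemma 2.4, with $H_x=P_{p(x)}$. We claim that the resulting tree carries $S$.

We show by induction that each target of $S^+$ that is attached receives its parent in $T'$. This holds for near targets, all of which are in $T_C$. Suppose that a far target $t\in S^+$ is about to be attached to $u$. By induction, the nodes of $S$ on $Q$ form an initial segment that is a root path of $T'$. So $Q\in\mathscr Q$.

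If $t$ satisfies Lemma 2.4(i), then $p(t)$ lies on some $H_x$. This follows from (2.2), since $p(t)\notin C$. Rule 3 and (2.1) then force $u=p(t)$.

If $t$ satisfies Lemma 2.4(ii) and $u\ne p(t)$, then rule 1 gives $Q\in\operatorname{Rej}(t)$. Hence $Q\in\operatorname{Rej}(x)$ for some listed $x$, contrary to rule 2. This completes the induction.

Finally, suppose that some target of $S^+$ is never attached. Choose such a target $t$ whose parent in $T'$ is in the final tree. Then $t$ is far. By (2.1), attaching $t$ to $p(t)$ obeys all three rules, so the procedure could not have stopped. Thus the output contains $T'$ and carries $S$. □

The value of $k$ need not be supplied. Every approach contains an induced approach with the same last node. Exhaustive search over induced paths therefore finds $k=\varphi+1$ in time $(\rho m)^{O(k)}$.

## 3. Solvability of the model

### 3.1. Arbitrary networks

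Let $\emptyset\ne R\subseteq V$ and $\mathscr D\subseteq\mathscr B$. A *Steiner set* for $(R,\mathscr D)$ is a facility that contains $R$ and meets every region of $\mathscr D$. Let $\mu$ be the maximum, over all such pairs, of the number of inclusionwise minimal Steiner sets.

**Theorem 3.1.** *Fix any network. A randomized algorithm that solves (1.2) on it with probability at least $1/2$ needs at least $\mu/2-1$ oracle calls in the worst case. This holds even if $h$ is additive and known, and $L$ is submodular on all subsets of $V$ with $O(n)$-bit integer values.*

**Proof.** Let $\mathscr I$ be a family of subsets of $V$ that is closed under taking subsets. Define

$$g_{\mathscr I}(Y)=\begin{cases}-2^{\,n-|Y|},&Y\in\mathscr I,\\ 0,&\text{otherwise.}\end{cases}$$

This function is submodular. To see this, take incomparable sets $Y,Z$. If neither is in $\mathscr I$, the inequality follows from $g_{\mathscr I}\le0$. Otherwise $Y\cap Z\in\mathscr I$, and each of $g_{\mathscr I}(Y)$ and $g_{\mathscr I}(Z)$ is at least $\tfrac12 g_{\mathscr I}(Y\cap Z)$, while $g_{\mathscr I}(Y\cup Z)\le 0$.

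Choose $(R,\mathscr D)$ attaining $\mu$. Let $h$ charge $2^{n+1}$ for each missed region of $\mathscr D$, and put

$$L_{\mathscr I}(Y)=2^{n+1}|R\setminus Y|+g_{\mathscr I}(Y).$$

Let $\mathscr I_0$ be the family of sets containing no Steiner set. For each minimal Steiner set $M$, the family $\mathscr I_M=\mathscr I_0\cup\{M\}$ is closed under taking subsets.

With set-up cost $L_{\mathscr I_M}$, the facility $M$ has negative total cost. Every other Steiner set has cost zero, and every other facility has positive cost. So $M$ is the unique optimum. Moreover, $L_{\mathscr I_M}$ differs from $L_{\mathscr I_0}$ only at $M$.

Fix the random choices of an algorithm making at most $q$ calls, and run it on $L_{\mathscr I_0}$. It succeeds on $L_{\mathscr I_M}$ only if $M$ is queried or returned in this run. Its average success probability over $M$ is therefore at most $(q+1)/\mu$. □

**Proposition 3.2.** *Every network satisfies $\max\{2^\varphi,\rho/n\}\le\mu\le\tau$.*

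**Proof.** Take $\varphi\ge1$ independent forks at $t_1,\dots,t_\varphi$, with last nodes $a_i,b_i$. These $2\varphi$ nodes are distinct and different from the root. Let $R_0$ be the set of all other nodes on the forks. By independence,

$$R_0\text{ is connected, avoids every }A(t_i),\text{ and has a neighbour of every }a_i\text{ and }b_i. \tag{3.1}$$

If the targets are nodes, they lie on none of the forks. In that case take $R=R_0\cup\{t_1,\dots,t_\varphi\}$ and $\mathscr D=\emptyset$. If they are regions, take $R=R_0$ and $\mathscr D=\{t_1,\dots,t_\varphi\}$. In both cases, adding one node from each pair $\{a_i,b_i\}$ to $R$ gives a minimal Steiner set. Thus $\mu\ge2^\varphi$, which is trivial for $\varphi=0$.

The node set of an induced path from $r$ to $v$ is a minimal Steiner set for $(\{r,v\},\emptyset)$, and it determines the path. Hence $\rho\le n\mu$.

Finally, fix $(R,\mathscr D)$ and $r\in R$. Suppose that one service tree rooted at $r$ carries two minimal Steiner sets $M,M'$. The intersection of the two subtrees contains $R$ and $\mathscr D$. So $M\cap M'$ is a Steiner set, and $M=M'$. Hence $\mu\le\tau$. □

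**Corollary 3.3.** *On every network, $\tau\le(m\mu)^{O(\log^3(2\mu))}$, and (1.2) can be solved deterministically within the same time bound. For an arbitrary family of networks, the following are equivalent, where quasi-polynomial means $2^{(\log m)^{O(1)}}$:*

(a) *a randomized algorithm solves (1.2) with quasi-polynomially many oracle calls;*

(b) *$\mu$ is quasi-polynomially bounded;*

(c) *$\tau$ is quasi-polynomially bounded;*

(d) *a deterministic algorithm solves (1.2) in quasi-polynomial time.*

**Proof.** Proposition 3.2 gives $\varphi+1\le\log_2(2\mu)$ and $\rho\le n\mu$. Theorem 2.5 and Proposition 1.1 now give the first assertion, so (b) implies (c) and (d). Also (c) implies (b) by Proposition 3.2, and (d) implies (a) trivially. Finally, (a) implies (b) by Theorem 3.1. □

### 3.2. Classes of graphs

An *induced minor* of a graph is obtained by deleting nodes and contracting edges. We need two types of graphs on $3k+1$ nodes.

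A *$k$-bouquet* has nodes $r$ and $a_i,b_i,t_i$ for $i=1,\dots,k$. Both $a_i$ and $b_i$ are adjacent to $r$ and to $t_i$. Arbitrary edges among $a_1,b_1,\dots,a_k,b_k$ are allowed, and there are no other edges.

A *$k$-chain* has nodes $t_0$ and $a_i,b_i,t_i$ for $i=1,\dots,k$. Both $a_i$ and $b_i$ are adjacent to $t_{i-1}$ and to $t_i$. Each edge $a_ib_i$ is optional, and there are no other edges.

**Lemma 3.4.** *Suppose that no induced minor of $G$ is a $k$-bouquet or a $k$-chain. Then there are no $k$ independent forks at nodes, and $\rho\le n^{O(k^2)}$.*

**Proof.** Given $k$ independent forks at nodes, contract the set $R_0$ of (3.1). Keep the nodes $a_i,b_i,t_i$ and delete all remaining nodes. The result is a $k$-bouquet. This proves the first assertion.

For the second we use the Sauer–Shelah lemma [12, 13]. It states that if a family of subsets of an $N$-element set has more than $\sum_{i\le d}\binom Ni$ members, then some $d+1$ elements are *shattered*: every subset of them is the trace of a member of the family.

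An *event* is a tuple $(j,v_1,\dots,v_5)$. A path from $r$ *has* this event if $v_1,\dots,v_5$ occupy its positions $j,\dots,j+4$. There are at most $n^6$ events, and a path with at least five nodes is determined by its events.

Put $s=2k^2$, and suppose that more than $n^4+(n^6+1)^{5s}$ induced paths start at $r$. Then they shatter some events $e_0,\dots,e_{5s}$. One induced path $P$ has all these events, so their positions are distinct. Number them by increasing position.

The events $e_{5i}$, $i=0,\dots,s$, occupy disjoint segments $(x_i,a_i,t_i,b_i,y_i)$ of $P$. For $i=1,\dots,s$, choose an induced path $Q^i$ from $r$ that has all the shattered events except $e_{5i-1}$. The subpaths of $P$ and $Q^i$ from $y_{i-1}$ to $x_i$ are then different. Let $K_i$ be the union of their node sets; it is connected.

Every segment $(x_j,a_j,t_j,b_j,y_j)$ lies on $P$ and on every $Q^i$, in the same positions, and these paths are induced. Consequently $a_j,t_j,b_j$ belong to no $K_i$. Their only neighbours on these paths are their neighbours along the segment.

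Form a graph $\Gamma$ on $\{1,\dots,s\}$ by joining $i$ and $j$ when $K_i\cup K_j$ is connected. Let $c$ be the number of components of $\Gamma$.

*Case 1: $s-c\ge k$.* Adding $c-1$ suitable pairs $\{j,j+1\}$ makes $\Gamma$ connected. For these indices $j$, add $a_j,t_j,b_j$ to $\bigcup_i K_i$. The resulting set is connected; contract it. At least $k$ indices $j\in\{1,\dots,s-1\}$ are unused. The nodes $a_j,t_j,b_j$ for $k$ of them complete a $k$-bouquet, a contradiction.

*Case 2: $s-c<k$.* At most $2(s-c)\le2k-2$ vertices of $\Gamma$ are not isolated. The isolated ones form at most $2k-1$ runs of consecutive integers. Since $s-(2k-2)>(2k-1)(k-1)$, there are $k$ consecutive isolated indices.

For each such index $i$, consider the two subpaths defining $K_i$. Let $K_i^+$ be their longest common final segment, and let $u_i\ne v_i$ be the nodes preceding it on the two subpaths. Let $K_i^-$ be the union of the parts before $u_i$ and before $v_i$.

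The subpaths are induced, so neither $u_i$ nor $v_i$ lies on both. Hence $K_i^-$ is a connected set that contains $y_{i-1}$ and avoids $u_i,v_i$. It is disjoint from $K_i^+$ and has no edge to it. Each of $u_i,v_i$ has neighbours in both $K_i^-$ and $K_i^+$.

Contract the first set $K_i^-$ and the last set $K_i^+$. Between consecutive indices, contract $K_i^+\cup\{a_i,t_i,b_i\}\cup K_{i+1}^-$. Together with the nodes $u_i,v_i$, this gives a $k$-chain, again a contradiction. □

We first classify the problem without regions, that is, submodular minimization over connected sets.

**Theorem 3.5.** *Let $\mathscr G$ be a graph class closed under induced minors, and let $\mathscr B=\emptyset$.*

(a) *Suppose that, for some $k$, $\mathscr G$ contains no $k$-bouquet and no $k$-chain. Then $\tau\le n^{O(k^5)}$ on $\mathscr G$, and (1.2) is solvable on $\mathscr G$ in strongly polynomial time $n^{O(k^5)}$.*

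(b) *Otherwise, for every $k$, some member of $\mathscr G$ with $3k+1$ nodes requires at least $2^{k-1}-1$ oracle calls, even for randomized algorithms. The problem is also NP-hard on $\mathscr G$ when $L$ is an explicitly given sum of a coverage function and a modular function.*

**Proof.** Part (a) follows from Lemma 3.4, Theorem 2.5 and Proposition 1.1.

For (b), take a $k$-bouquet or a $k$-chain in $\mathscr G$. Let $R$ consist of its $k+1$ nodes other than the $a_i$ and $b_i$. A superset of $R$ is connected exactly when it meets every pair $\{a_i,b_i\}$. Thus $\mu\ge2^k$, and Theorem 3.1 applies.

For NP-hardness we need such graphs to be constructible. One of the two types occurs in $\mathscr G$ for all $k$. For bouquets, Ramsey's theorem lets us assume that adjacency within a pair, and between the pairs with indices $i<j$, follows one fixed pattern for all $k$. For chains, contracting unwanted sets $\{t_{i-1},a_i,b_i,t_i\}$ lets us assume that the optional edges are always present or always absent. In either case a suitable member of $\mathscr G$ can be built in time polynomial in $k$.

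Given an instance of vertex cover with $k$ edges, label $a_i,b_i$ by the ends of the $i$th edge. Let $L(S)$ be the number of distinct labels in $S$, plus $(k+1)|R\setminus S|$. The minimum of $L$ over facilities is the minimum size of a vertex cover. □

The customers in [16] are arbitrary subtrees. Their counterparts on a general graph are arbitrary connected sets, and allowing them restricts the graph further. Let $F_k$ be the friendship graph, which consists of $k$ triangles sharing one node.

**Theorem 3.6.** *Let $\mathscr G$ be a graph class closed under induced minors. Consider the networks with $G\in\mathscr G$ whose regions are connected.*

(a) *Suppose that, for some $k\ge3$, no member of $\mathscr G$ is a $k$-chain or has $F_k$ or $K_{2,k}$ as a minor. Then $\tau\le m^{O(k^8)}$, and (1.2) is solvable in strongly polynomial time $m^{O(k^8)}$.*

(b) *Otherwise, for every $k$, one of these networks has $m=O(k)$ and requires at least $2^{k-1}-1$ oracle calls, even for randomized algorithms.*

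**Proof.** (a) A $k$-bouquet has an $F_k$ minor, so Lemma 3.4 applies. By Theorem 2.5 and Proposition 1.1, it suffices to exclude $2k^2$ independent forks at regions.

Suppose that such forks exist. Take $R_0$ as in (3.1), and mark the $4k^2$ nodes $a_i,b_i$. Each marked node has a neighbour in $R_0$. Therefore $G-R_0$ cannot contain $k$ disjoint paths that each join two marked nodes, since these would give an $F_k$ minor.

The region $t_i$ is connected, avoids $R_0$ and contains $a_i,b_i$. So a component of $G-R_0$ that has a marked node has at least two. There are fewer than $k$ such components, and one of them has more than $4k$ marked nodes. In that component, take a minimal tree containing all its marked nodes. The leaves of this tree are marked.

If the tree has at least $k$ leaves, contracting its interior and contracting $R_0$ gives a $K_{2,k}$ minor. Otherwise its nodes can be partitioned into fewer than $k$ paths. Pair the marked nodes consecutively along each path. Fewer than $k$ remain unpaired, so we obtain $k$ disjoint paths joining marked nodes. Both alternatives are contradictions.

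(b) Large chains were treated in Theorem 3.5. If they do not occur, then members of $\mathscr G$ have $F_k$ minors for all $k$, or $K_{2,2k}$ minors for all $k$. Contract the branch sets of such a minor and delete the other nodes. This gives a member of $\mathscr G$ with $F_k$ or $K_{2,2k}$ as a spanning subgraph.

For $F_k$ with triangles $ra_ib_i$, take the regions $\{a_i,b_i\}$. For $K_{2,2k}$ with sides $\{r,w\}$ and $\{a_1,b_1,\dots,a_k,b_k\}$, take the regions $\{a_i,b_i,w\}$. In both cases, $r$ together with one node from each pair is a minimal Steiner set for $(\{r\},\mathscr B)$. Hence $\mu\ge2^k$, and Theorem 3.1 applies. □

Let $sP_1+P_4$ denote a four-node path together with $s$ isolated nodes. A graph is *$H$-free* if it has no induced copy of $H$. Bodlaender et al. [3, Theorem 2] proved that the node-weighted Steiner tree problem on $H$-free graphs is polynomial if $H$ is an induced subgraph of some $sP_1+P_4$. Otherwise it is NP-complete, even with unit weights. The same boundary holds for all submodular costs.

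**Corollary 3.7.** *Fix a graph $H$, and let $\mathscr B=\emptyset$. Problem (1.2) is strongly polynomial on $H$-free graphs if $H$ is an induced subgraph of some $sP_1+P_4$. Otherwise it is NP-hard, even for modular $L$.*

**Proof.** A graph with $sP_1+P_4$ as an induced minor also has it as an induced subgraph. To see this, take four consecutive nodes of a shortest path between the end branch sets of the $P_4$, within its four branch sets, and one node from each other branch set. So the $(sP_1+P_4)$-free graphs are closed under induced minors.

An $(s+2)$-chain has an induced path on $2s+5$ nodes, which contains $sP_1+P_4$. In an $(s+2)$-bouquet, either $t_1a_1a_2t_2$ or $t_1a_1ra_2$ is an induced path, and $t_3,\dots,t_{s+2}$ supply the isolated nodes. Theorem 3.5(a) therefore applies.

Hardness follows from [3], with $L(S)=|S|+(n+1)|R\setminus S|$ for the terminal set $R$. □

## 4. Concluding remarks

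A tree cover depends only on the network, so one cover serves all objectives of the form (1.2). It also accommodates the parity requirement discussed in [16]. To find the best facility with an even number of nodes, apply the parity-constrained minimization of [6, 7] to each lattice in Proposition 1.1.

The lower bounds concern general submodular set-up costs. A particular objective may be easier; additive node costs on chains, for example, can be handled by dynamic programming. Also, $L$ depends only on the node set of the facility. On a graph with cycles, the length of a cheapest connecting tree need not satisfy (1.1).

For an individual network, Corollary 3.3 leaves a quasi-polynomial gap between $\mu$ and $\tau$. We do not know whether $\tau\le(m\mu)^{O(1)}$ always holds.

## References

[1] V.E. Alekseev, An upper bound for the number of maximal independent sets in a graph, Discrete Math. Appl. 17 (2007) 355–359.

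[2] E. Balas and C.S. Yu, On graphs with polynomially solvable maximum-weight clique problem, Networks 19 (1989) 247–253.

[3] H.L. Bodlaender, N. Brettell, M. Johnson, G. Paesani, D. Paulusma and E.J. van Leeuwen, Steiner trees for hereditary graph classes: a treewidth perspective, arXiv:2004.07492 (2020).

[4] P. Gartland and D. Lokshtanov, Graph classes with few minimal separators. I. Finite forbidden induced subgraphs, in: Proc. ACM-SIAM Symposium on Discrete Algorithms (2023).

[5] G. Goel, C. Karande, P. Tripathi and L. Wang, Approximability of combinatorial problems with multi-agent submodular cost functions, in: Proc. 50th IEEE Symposium on Foundations of Computer Science (2009) 755–764.

[6] M.X. Goemans and V.S. Ramakrishnan, Minimizing submodular functions over families of sets, Combinatorica 15 (1995) 499–513.

[7] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization (Springer, Berlin, 1988).

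[8] M. Hajiaghayi and D. Mittal, Weighted Steiner tree in subexponential time, arXiv:2612.02338 (2026).

[9] R. Mizutani, Minimizing submodular functions over hierarchical families, arXiv:2601.14805 (2026).

[10] M. Nägele, B. Sudakov and R. Zenklusen, Submodular minimization under congruency constraints, Combinatorica 39 (2019) 1351–1386.

[11] J. Puerto and A. Tamir, Locating tree-shaped facilities using the ordered median objective, Math. Programming 102 (2005) 313–338.

[12] N. Sauer, On the density of families of sets, J. Combin. Theory Ser. A 13 (1972) 145–147.

[13] S. Shelah, A combinatorial problem; stability and order for models and theories in infinitary languages, Pacific J. Math. 41 (1972) 247–261.

[14] J. Spoerhase, An optimal algorithm for the indirect covering subtree problem, arXiv:1002.0580 (2010).

[15] Z. Svitkina and L. Fleischer, Submodular approximation: sampling-based algorithms and lower bounds, SIAM J. Comput. 40 (2011) 1715–1737.

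[16] A. Tamir, A unifying location model on tree graphs based on submodularity properties, Discrete Appl. Math. 47 (1993) 275–283.

[17] S. Vicente, V. Kolmogorov and C. Rother, Graph cut based image segmentation with connectivity priors, in: Proc. IEEE Conference on Computer Vision and Pattern Recognition (2008).

[18] N. Yolov, Blocker size via matching minors, arXiv:1606.06263 (2016).
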